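# Optimal Byzantine Resilience in Unknown Multi-hop Networks: An Exact Graph Condition and a Sharp $f^l$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consensus in directed networks where each normal node has at most $f$ Byzantine nodes within $l$ hops. The multi-hop weighted mean subsequence reduced (MW-MSR) algorithm solves this problem on strictly robust graphs. We ask how many more faults any other algorithm could tolerate. The algorithms compared are deterministic, keep the normal states in their initial range on every graph, and initially know only the node set and each node's own in-neighbors. We give an exact condition, called tree robustness, for such an algorithm to exist. It implies that whenever some algorithm tolerates $f^l$ local faults on a graph, MW-MSR tolerates $f$. In particular, MW-MSR is optimal when $f=1$ or $l=1$. Our main result is that, for all fixed $f,l\ge2$, the number $f^l$ cannot be lowered even by one. This remains true if MW-MSR is replaced by any iterative algorithm whose relay range is at most a small constant fraction of the network size. Unless P = NP, it also remains true for any algorithm that reduces disagreement in polynomial time. An example shows that the assumption on topology knowledge is essential.

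## 1 Introduction

Resilient consensus requires the normal agents of a network to agree although some agents behave arbitrarily. When the total number of these Byzantine agents is at most $f$, exact graph conditions are known for unrestricted algorithms (Dolev, 1982; Tseng and Vaidya, 2015; Sakavalas et al., 2020). They are also known for iterative algorithms with a given relay depth (Vaidya et al., 2012; Su and Vaidya, 2017). In large networks it is more natural to bound the number of faults near each node (Koo, 2004; LeBlanc et al., 2013).

Yuan and Ishii (2024) combined such a local bound with multi-hop relaying. In their $f$-local model, each normal node has at most $f$ Byzantine nodes within $l$ hops. They showed that the MW-MSR algorithm achieves consensus on graphs that are $(f+1)$-strictly robust with $l$ hops, even with asynchronous updates and delays. Their necessity statement concerns this particular algorithm. It leaves open whether strict robustness is a limit of the problem or only of the method.

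In this paper, we answer this question for networks of unknown topology. Each node initially knows the node set and its own in-neighbors, which is all that MW-MSR needs. We consider deterministic algorithms that, like MW-MSR, are *safe*: on every graph, the normal states stay in their initial range. Let $f^*(\mathcal G)$ be the largest local fault bound that such an algorithm can tolerate on $\mathcal G$, with no limit on relaying, memory or computation. Table 1 summarizes the results.

**Table 1.** The least $F$ for which one safe algorithm of the given class tolerates $f$ local faults on all graphs with $f^*\ge F$. Here $f,l\ge2$ are fixed, $n$ is the number of nodes, and $\gamma$ depends only on $f$ and $l$.

| Class of algorithms | Least $F$ | Results |
|---|---|---|
| Iterative, range less than $l$ | none | Proposition 3 |
| Iterative, range at most $\max\{l,n/\gamma\}$ | $f^l$ | Theorems 2 and 3 |
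| Polynomial-time progress, any range, with memory | $f^l$ if P ≠ NP | Theorems 2 and 4 |
| Unrestricted | $f$ | Theorem 1 |

Our contributions are as follows. First, we characterize $f^*$ by a new graph condition. It is obtained from strict robustness by allowing the paths from outside a set to merge. A single algorithm, of exponential cost, succeeds on all graphs that satisfy it.

Second, we show that MW-MSR tolerates $f$ faults whenever $f^*\ge f^l$. For $f=1$ or $l=1$, strict robustness is therefore necessary for every safe algorithm.

Third, and most importantly, we prove that $f^l$ is a sharp threshold for all $f,l\ge2$. There are graphs on which $f^l-1$ faults can be tolerated, yet MW-MSR with parameter $f$ leaves disagreeing states unchanged even when no node is faulty. Iterative algorithms with much longer relays cannot improve the threshold, and polynomial-time algorithms cannot unless P = NP. Thus MW-MSR can be far from optimal, but its worst-case guarantee is the best possible in both classes.

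The closest earlier work concerns broadcast under the one-hop local model. Pelc and Peleg (2005) asked whether the certified propagation algorithm succeeds whenever any safe algorithm without topology knowledge does. Litsas et al. (2013) and Pagourtzis et al. (2017) proved that it does. Our necessity proof uses their idea of comparing executions on different graphs, and our case $l=1$ is the consensus counterpart of their theorem. Pagourtzis et al. also treat partial knowledge and give hardness results for known topologies. Our results show that the optimality of simple local rules in unknown networks ends as soon as $f,l\ge2$. For crash faults, the roles of topology knowledge and relay depth were studied by Sakavalas et al. (2018).

Section 2 describes the model, and Section 3 introduces tree-robust graphs. Section 4 proves the exact condition and the guarantee for MW-MSR. Section 5 proves the lower bounds. Section 6 gives two examples, and Section 7 concludes.

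## 2 Preliminaries and Problem Setting

### 2.1 Network and Threat Models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops, where $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. An edge $(j,i)$ means that $i$ hears $j$. We write $\mathcal N_i^-$ for the set of in-neighbors of $i$, and $\mathcal N_i^{l-}$ for the set of nodes $j\neq i$ that have a path of at most $l$ hops to $i$. Paths ending at $i$ are *independent* if no two share a node other than $i$. The graph $\mathcal G-\mathcal B$ is obtained by deleting the nodes of $\mathcal B$. Throughout, $f$ and $l$ are positive integers.

The nodes are divided into a set $\mathcal N$ of normal nodes and a set $\mathcal A$ of Byzantine nodes. A Byzantine node may send arbitrary, and different, messages to its out-neighbors.

**Definition 1** (Yuan and Ishii, 2024). A set $\mathcal A\subsetneq\mathcal V$ is *$f$-local* if $|\mathcal N_i^{l-}\cap\mathcal A|\le f$ for every $i\notin\mathcal A$.

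**Assumption 1.** A normal node $i$ initially knows only $n$, $f$, $l$, its identity, its initial state $x_i[0]\in\mathbb R$, and $\mathcal N_i^-$. It can tell which in-neighbor sent each message that it receives.

### 2.2 Safe Algorithms and Resilient Asymptotic Consensus

All algorithms are deterministic and obey Assumption 1. At step $k=0,1,\dots$, a normal node $i$ broadcasts a message, receives those of its in-neighbors, and computes its new memory and its state $x_i[k+1]$. Messages, memory and computation are unrestricted unless stated otherwise.

**Definition 2.** An algorithm is *$f$-safe* if the normal states always remain in
$$\Big[\min_{j\in\mathcal N}x_j[0],\ \max_{j\in\mathcal N}x_j[0]\Big]$$
on every graph, for all initial states, all $f$-local sets $\mathcal A$ and all Byzantine behaviors. It *achieves consensus on $\mathcal G$* if, in every such execution on $\mathcal G$, the normal states also converge to a common limit.

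**Definition 3.** An algorithm is *iterative with range $R$* if it runs in iterations of $R$ steps, with states changing only at the end of an iteration. Between iterations, a node retains only its state, the iteration number, and its initial knowledge of the parameters, its identity and its in-neighbors. The range may depend on $n$.

Within an iteration, the nodes may exchange any information, including descriptions of the topology.

### 2.3 Multi-hop Relaying and the MW-MSR Algorithm

Our two algorithms use messages $(w,S,P)$ consisting of a value, a set of nodes and a path label. A normal node $j$ always holds its own message $(x_j[k],\mathcal N_j^-,(j))$. Node $i$ accepts a message from an in-neighbor $u$ only if its label is a sequence of distinct nodes that ends with $u$ and omits $i$. It appends $i$ to the label, stores the latest message for each label, and forwards it. Labels exceeding the hop limit of the algorithm are dropped. We write $\mathcal M_i$ for the set of messages held by $i$.

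Byzantine nodes may forge labels. However, backward induction along a label gives two facts about a message held by a normal node.

- If the label contains a Byzantine node, then the part starting at the last such node is a path of $\mathcal G$.
- Otherwise, the label is a path of $\mathcal G-\mathcal A$, and $w$ and $S$ were issued by its first node. We call such a message *genuine*.

A *cover* of a set of messages at $i$ is a subset of $\mathcal V\setminus\{i\}$ that meets all their labels (Su and Vaidya, 2017).

**Algorithm 1: MW-MSR** (Yuan and Ishii, 2022, 2024). The hop limit is $l$, and the sets $S$ are not used. Node $i$ updates as follows.

1. Sort the messages with values above $x_i[k]$ in decreasing order. Remove the longest initial segment that has a cover of size at most $f$.
2. Do the same for the messages with values below $x_i[k]$, sorted in increasing order.
3. Let $x_i[k+1]$ be the average of the remaining values, including $x_i[k]$.

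Our impossibility results hold in the synchronous model of Section 2.2. Our positive results also allow asynchronous updates with bounded delays.

**Assumption 2.** There is an integer $\tau\ge1$, unknown to the nodes, with the following properties. Each normal node updates at least once in any $\tau$ consecutive steps, and keeps its state at the other steps. When it updates at time $k$, each genuine message that it holds carries a state from the time interval $[k-\tau,k]$. If $k\ge\tau$, it then holds a message for every path of $\mathcal G-\mathcal A$ that ends at it and respects the hop limit.

A synchronous implementation with hop limit $R$ is iterative with range $R$ and satisfies Assumption 2 with $\tau=R$.

## 3 Tree-Robust Graphs with Multi-hop Communication

### 3.1 The Notion of Tree Robustness

We first recall the known condition.

**Definition 4** (Yuan and Ishii, 2024). A graph $\mathcal G$ is *$(f+1)$-strictly robust with $l$ hops* if the following holds for every $f$-local set $\mathcal A$. Of any two disjoint nonempty subsets of $\mathcal V\setminus\mathcal A$, one contains a node that is reached from outside that subset by $f+1$ independent paths of at most $l$ hops in $\mathcal G-\mathcal A$.

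For $i\in\mathcal L\subseteq\mathcal V$, let $\mathcal D_i(\mathcal L)$ be the set of nodes outside $\mathcal L$ that have a path of at most $l$ hops to $i$ whose other nodes all lie in $\mathcal L$.

**Definition 5.** A nonempty set $\mathcal L\subseteq\mathcal V\setminus\mathcal A$ is *$f$-shielded with respect to $\mathcal A$* if
$$|\mathcal D_i(\mathcal L)\setminus\mathcal A|\le f\quad\text{for all } i\in\mathcal L.$$
A graph is *$(f+1)$-tree-robust with $l$ hops* if, for every $f$-local set $\mathcal A$, any two sets that are $f$-shielded with respect to $\mathcal A$ intersect.

Thus some node must still be reached from $f+1$ outside nodes, but the paths may merge into a tree.

Local sets and shielded sets keep these properties when $f$ increases, so the condition becomes stronger as $f$ grows. We define $f^*(\mathcal G)$ as the largest $F\geq 1$ for which $\mathcal G$ is $(F+1)$-tree-robust with $l$ hops, and as $0$ if there is none. For a complete graph, $f^*=\lfloor(n-1)/3\rfloor$. Theorem 1 will show that this definition agrees with the one in the Introduction.

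The next lemma is our tool for verifying the condition.

**Lemma 1.** Let $F\ge1$.

(a) Let $\mathcal L$ be $F$-shielded with respect to an $F$-local set $\mathcal A$, and let $i\in\mathcal L$. Among any independent paths of at most $l$ hops ending at $i$, at most $2F$ start outside $\mathcal L$. In particular, $|\mathcal N_i^-\setminus\mathcal L|\le2F$.

(b) Suppose that $\mathcal W$ induces a complete subgraph with more than $4F$ nodes. If $\mathcal W$ meets every set that is $F$-shielded with respect to some $F$-local set, then $f^*(\mathcal G)\ge F$.

**Proof.** (a) On each path that starts outside $\mathcal L$, take the last node outside $\mathcal L$. These nodes are distinct members of $\mathcal D_i(\mathcal L)$. At most $F$ of them lie in $\mathcal A$, by locality at $i$, and at most $F$ lie outside $\mathcal A$.

(b) By (a), each shielded set omits at most $2F$ nodes of $\mathcal W$. Hence any two intersect. ∎

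### 3.2 Relation to Strict Robustness

**Proposition 1.** Consider the following conditions on $\mathcal G$:

(A) $f^*(\mathcal G)\ge f^l$;

(B) $\mathcal G$ is $(f+1)$-strictly robust with $l$ hops;

(C) $f^*(\mathcal G)\ge f$.

Then (A) ⇒ (B) ⇒ (C). In particular, the three are equivalent if $f=1$ or $l=1$.

**Proof.** Fix an $f$-local set $\mathcal A$ and two disjoint nonempty subsets of $\mathcal V\setminus\mathcal A$.

(A) ⇒ (B). The set $\mathcal A$ is also $f^l$-local. Hence one of the two subsets, say $\mathcal L$, contains a node $i$ with $|\mathcal D_i(\mathcal L)\setminus\mathcal A|>f^l$. Consider the subgraph formed by the edges of $\mathcal G-\mathcal A$ whose heads lie in $\mathcal L$. Take a tree of shortest paths to $i$ in this subgraph, and keep only the paths that start in $\mathcal D_i(\mathcal L)\setminus\mathcal A$.

The resulting tree has depth at most $l$. Its leaves are exactly the nodes of $\mathcal D_i(\mathcal L)\setminus\mathcal A$, and its other nodes lie in $\mathcal L$. Since it has more than $f^l$ leaves, some node $v\in\mathcal L$ has at least $f+1$ children. Choosing one leaf in the subtree of each child gives the required independent paths to $v$.

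(B) ⇒ (C). Suppose that $i\in\mathcal L$ has $f+1$ paths as in Definition 4. Their last nodes outside $\mathcal L$ are distinct members of $\mathcal D_i(\mathcal L)\setminus\mathcal A$. Hence $\mathcal L$ is not $f$-shielded. ∎

## 4 Byzantine Consensus with Unrestricted Algorithms

### 4.1 Consensus Analysis

We first isolate a convergence argument that serves both algorithms. It is the standard one for MSR algorithms (LeBlanc et al., 2013; Dibaji and Ishii, 2017; Yuan and Ishii, 2024).

Let $\underline x[k]$ and $\overline x[k]$ be the least and greatest normal states over the nonnegative times in $[k-\tau,k]$. Put $\Delta[k]=\overline x[k]-\underline x[k]$.

**Lemma 2.** Let Assumption 2 hold and let $0<\alpha\le1/2$. Suppose that each update of a normal node $i$ at time $k$ comes with numbers $\underline y_i,\overline y_i$ such that
$$\underline x[k]\le\underline y_i\le x_i[k]\le\overline y_i\le\overline x[k],\tag{1}$$
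$$(1-\alpha)\underline y_i+\alpha\overline y_i\le x_i[k+1]\le\alpha\underline y_i+(1-\alpha)\overline y_i.\tag{2}$$
Then $\underline x$ is nondecreasing and $\overline x$ is nonincreasing.

Suppose also that, of any two disjoint nonempty subsets of $\mathcal N$, one subset $\mathcal L$ contains a node $i$ whose updates at all times $k\ge\tau$ satisfy
$$\overline y_i\ge\min_{j,k'}x_j[k'],\qquad \underline y_i\le\max_{j,k'}x_j[k'],\tag{3}$$
where $j$ ranges over $\mathcal N\setminus\mathcal L$ and $k'$ over $[k-\tau,k]$. Then, with $K=(2n+1)\tau$,
$$\Delta[k_0+K]\le(1-\alpha^K/2)\,\Delta[k_0]\quad\text{for all }k_0\ge0.\tag{4}$$
In particular, the normal states converge to a common limit.

**Proof.** Monotonicity follows from (1) and (2). Fix $k_0$, and write $\mu=\underline x[k_0]$ and $\nu=\overline x[k_0]$. For $k\ge k_0$, let $\epsilon_k=\alpha^{k-k_0}\Delta[k_0]/2$ and define the disjoint sets
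$$\mathcal V_1[k]=\{i\in\mathcal N:x_i[k]<\mu+\epsilon_k\},\qquad \mathcal V_2[k]=\{i\in\mathcal N:x_i[k]>\nu-\epsilon_k\}.$$
By (1) and (2), an update with $\overline y_i\ge\mu+\epsilon_k$ gives $x_i[k+1]\ge\mu+\epsilon_{k+1}$. Since $\overline y_i\ge x_i[k]$, no node enters $\mathcal V_1$. Likewise, no node enters $\mathcal V_2$.

Suppose that both sets are nonempty at time $k$. Take a node $i$ satisfying (3) for this pair, and assume by symmetry that $i\in\mathcal V_1[k]$. It updates at some time $t\in[k+\tau,k+2\tau-1]$. Every normal node outside $\mathcal V_1[k]$ has state at least $\mu+\epsilon_t$ throughout $[k,t]$. Thus (3) gives $\overline y_i\ge\mu+\epsilon_t$, and $i\notin\mathcal V_1[t+1]$.

So $|\mathcal V_1|+|\mathcal V_2|$ decreases every $2\tau$ steps while both sets are nonempty. One of them is therefore empty from time $k_0+2n\tau$ on. It follows that $\Delta[k_0+K]\le\Delta[k_0]-\epsilon_{k_0+K}$, which is (4). ∎

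### 4.2 The Exact Graph Condition

Like the methods of Dolev (1982) and Su and Vaidya (2017), our algorithm examines candidate fault sets. It rejects a candidate that violates the local bound at any node, however distant, in the topology that the candidate implies.

**Algorithm 2.** The hop limit is $n-1$. Node $i$ updates as follows.

1. For each $\mathcal B\subseteq\mathcal V\setminus\{i\}$, let $\mathcal M_i(\mathcal B)$ consist of the messages whose labels avoid $\mathcal B$. Form a graph $\mathcal H_i(\mathcal B)$ on $\mathcal V$ by including the edge $(u,j)$ whenever some $(w,S,P)\in\mathcal M_i(\mathcal B)$ has first node $j$ and $u\in S$.
2. Call $\mathcal B$ *plausible* if it is $f$-local in $\mathcal H_i(\mathcal B)$. The empty set is always plausible.
3. With $\mathcal B$ ranging over the plausible sets, compute
$$\overline y_i=\min_{\mathcal B}\ \max_{(w,S,P)\in\mathcal M_i(\mathcal B)}w,\qquad \underline y_i=\max_{\mathcal B}\ \min_{(w,S,P)\in\mathcal M_i(\mathcal B)}w.$$
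4. Set $x_i[k+1]=(\underline y_i+\overline y_i)/2$.

The converse rests on the following lemma.

**Lemma 3.** Let $\mathcal L_0,\mathcal L_1$ be disjoint and $f$-shielded with respect to the Byzantine set $\mathcal A$. Suppose that the nodes of $\mathcal L_\beta$ start with state $\beta$, for $\beta=0,1$. For every $f$-safe algorithm, the nodes of $\mathcal A$ can behave so that these states never change. This includes the case $\mathcal A=\emptyset$.

**Proof.** Each $a\in\mathcal A$ sends to its out-neighbors in $\mathcal L_\beta$ what it would broadcast as a normal node with initial state $\beta$ and no in-neighbors. Fix its other messages arbitrarily. This determines an execution on $\mathcal G$.

Let $\mathcal G_\beta$ be the graph on $\mathcal V$ containing only the edges of $\mathcal G$ whose heads lie in $\mathcal L_\beta$. Put $\mathcal B=\mathcal V\setminus(\mathcal L_\beta\cup\mathcal A)$. In $\mathcal G_\beta$, the nodes of $\mathcal A$ have no in-neighbors, and the members of $\mathcal B$ within $l$ hops of $i\in\mathcal L_\beta$ are exactly those of $\mathcal D_i(\mathcal L_\beta)\setminus\mathcal A$. Hence $\mathcal B$ is $f$-local in $\mathcal G_\beta$.

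Run the algorithm on $\mathcal G_\beta$ with Byzantine set $\mathcal B$ and all normal initial states equal to $\beta$. Let the nodes of $\mathcal B$ repeat their broadcasts from the execution on $\mathcal G$. Each node of $\mathcal L_\beta$ has the same initial knowledge in both executions. By induction on time, it also receives the same messages. Safety on $\mathcal G_\beta$ forces its state to remain $\beta$. ∎

**Theorem 1.** Under Assumption 1, an $f$-safe algorithm that achieves consensus on $\mathcal G$ exists if and only if $\mathcal G$ is $(f+1)$-tree-robust with $l$ hops. Algorithm 2 is $f$-safe and achieves consensus on every such graph, also under the asynchrony of Assumption 2.

**Proof.** (Necessity) This is immediate from Definition 5 and Lemma 3.

(Sufficiency) We apply Lemma 2 with $\alpha=1/2$, for which (2) holds. Let $i$ be normal. All messages in $\mathcal M_i(\mathcal A)$ are genuine, so $\mathcal H_i(\mathcal A)$ is a subgraph of $\mathcal G$. Hence $\mathcal A$ is plausible, which gives the outer inequalities in (1). The inner ones hold because every $\mathcal M_i(\mathcal B)$ contains the own message of $i$. This proves safety on every graph.

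Now let $\mathcal G$ be tree-robust. Of two disjoint nonempty subsets of $\mathcal N$, one subset $\mathcal L$ contains no $f$-shielded set. Take any $i\in\mathcal L$, an update of $i$ at a time $k\ge\tau$, and a plausible set $\mathcal B$. Let $\mathcal U$ be the set of nodes that have a path to $i$ in $\mathcal G-(\mathcal A\cup\mathcal B)$, including $i$. For each $j\in\mathcal U$, the set $\mathcal M_i(\mathcal B)$ contains a genuine message from $j$. Hence $\mathcal H_i(\mathcal B)$ contains every edge of $\mathcal G$ whose head lies in $\mathcal U$.

We claim that $\mathcal U$ is $f$-shielded. Let $j\in\mathcal U$ and $u\in\mathcal D_j(\mathcal U)\setminus\mathcal A$. The node $u$ has an edge into $\mathcal U$ but does not belong to $\mathcal U$, so $u\in\mathcal B$. Moreover, $u$ reaches $j$ within $l$ hops in $\mathcal H_i(\mathcal B)$. Since $\mathcal B$ is plausible, there are at most $f$ such nodes $u$. This proves the claim.

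Consequently $\mathcal U\not\subseteq\mathcal L$, so $\mathcal M_i(\mathcal B)$ contains a genuine message from $\mathcal N\setminus\mathcal L$. As this holds for every plausible $\mathcal B$, we obtain (3). ∎

### 4.3 Comparison with the MW-MSR Algorithm

The next statement is the sufficiency theorem of Yuan and Ishii (2024). They assume that nodes know the topology within $l$ hops and that labels are not forged. We check that Assumption 1 is enough.

**Proposition 2.** Under Assumptions 1 and 2, Algorithm 1 is $f$-safe. If $\mathcal G$ is $(f+1)$-strictly robust with $l$ hops, it satisfies (4) with $\alpha=n^{-l}$.

**Proof.** Let $\underline y_i,\overline y_i$ be the least and greatest values that node $i$ retains. It holds at most $\sum_{s=0}^l(n-1)^s\le n^l$ messages, which gives (2).

Messages with values above $\overline x[k]$ are not genuine, so they are covered by $\mathcal A\cap\mathcal N_i^{l-}$. They form an initial segment in step 1 and are removed. The same applies to values below $\underline x[k]$ in step 2. Since $x_i[k]$ is retained, (1) holds.

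Finally, let $i\in\mathcal L$ have $f+1$ paths as in Definition 4. At times $k\ge\tau$, it holds genuine messages along these paths, and they have no cover of size at most $f$. One of them is therefore not removed in step 1, and its value is at most $\overline y_i$. Similarly, one of them has value at least $\underline y_i$. This gives (3). ∎

**Theorem 2.** Under Assumption 1, suppose that some $f^l$-safe algorithm achieves consensus on $\mathcal G$. Then MW-MSR with parameter $f$ achieves consensus on $\mathcal G$, also under Assumption 2. In particular, if $f=1$ or $l=1$, then MW-MSR achieves consensus on every graph on which any $f$-safe algorithm does.

**Proof.** Theorem 1 gives $f^*(\mathcal G)\ge f^l$. Apply Propositions 1 and 2. ∎

## 5 Byzantine Consensus with Limited Resources

In this section, we fix $f,l\ge2$. Except in Proposition 3, we put
$$F=f^l-1.$$
We construct graphs in which tolerating $F$ faults is possible, but tolerating even $f$ requires the nodes to refute a prescribed system of constraints.

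The basic component is a complete $f$-ary tree of depth $l$. If its $F+1$ leaves lie outside a shielded set, the rest of the tree cannot lie entirely inside. On the other hand, it is enough to exclude all nodes of odd height, or all nodes of even height. Each remaining node then sees only its $f$ children. The tree thus forces a choice at level $F$, while either option is available at level $f$.

### 5.1 Networks from Constraint Systems

A *system* $\Phi$ consists of the following:

- a finite set of variables, including two special variables $\top$ and $\bot$;
- a set of *rules* $(a;b,c)$, where $a\ne\bot$ and $b,c\ne\top$, and $b=c$ is allowed;
- a family $\mathcal T$ of *groups*, each a set of nonspecial variables.

A set $Z$ of variables is a *$q$-model* if $\top\in Z$, $\bot\notin Z$, every rule $(a;b,c)$ with $a\in Z$ has $b\in Z$ or $c\in Z$, and $|Z\cap T|\le q$ for every group $T$.

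A *long edge* from $u$ to $v$ is a path of exactly $l$ hops whose $l-1$ interior nodes are new. We call $u$ its *tail* and the interior nodes *spacers*. The graph $\mathcal G(\Phi)$ is built in four steps.

1. For each variable $a$, create a complete directed graph $\mathcal W_a$, called a *block*, with $(5F+1)f^l$ nodes. Enlarge the complete graph $\mathcal W_\bot$ by $2F+1$ further nodes for each group. These are the *monitors* of that group.
2. For each rule $(a;b,c)$, create $5F+1$ disjoint complete $f$-ary trees of depth $l$, directed toward their roots. Their leaves are distinct nodes of $\mathcal W_a$ and have height $0$. Their other nodes are new and are called the *inner nodes* of the rule. Add a long edge from each inner node of odd height to each node of $\mathcal W_b$. Add one from each inner node of even height to each node of $\mathcal W_c$.
3. For each group $T$ and each $a\in T$, add a long edge from one fixed node of $\mathcal W_a$ to each monitor of $T$.
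4. Add an ordinary edge from every node of $\mathcal W_\bot$ to every node outside $\mathcal W_\top\cup\mathcal W_\bot$.

For fixed $f$ and $l$, the construction takes polynomial time. No edge enters $\mathcal W_\top$ from outside, so $\mathcal W_\top$ is $f$-shielded with respect to $\emptyset$.

**Lemma 4.** If $\Phi$ has no $2F$-model, then $f^*(\mathcal G(\Phi))\ge F$.

**Proof.** Let $\mathcal L$ be $F$-shielded with respect to an $F$-local set $\mathcal A$. By Lemma 1(b), it suffices to show that $\mathcal L$ meets $\mathcal W_\top$. Suppose that it does not. We show that
$$Z=\{a:\mathcal W_a\cap\mathcal L=\emptyset\}$$
is a $2F$-model. By assumption, $\top\in Z$.

Any $i\in\mathcal L$ has all of $\mathcal W_\bot\setminus\{i\}$ as in-neighbors. Lemma 1(a) gives $|\mathcal W_\bot\setminus\mathcal L|\le2F$. Hence $\bot\notin Z$, and each group $T$ has a monitor in $\mathcal L$. Applying Lemma 1(a) to the long edges of step 3 that end at this monitor gives $|Z\cap T|\le2F$.

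Finally, suppose that a rule $(a;b,c)$ has $a\in Z$ and $b,c\notin Z$. Apply Lemma 1(a) to the long edges of this rule, at one node of $\mathcal W_b\cap\mathcal L$ and at one node of $\mathcal W_c\cap\mathcal L$. It shows that at most $4F$ inner nodes of the rule lie outside $\mathcal L$. Thus at least $F+1$ trees have all their inner nodes in $\mathcal L$.

Since $\mathcal W_a$ is complete and $\mathcal A$ is $F$-local, either $\mathcal W_a\subseteq\mathcal A$ or $|\mathcal W_a\cap\mathcal A|\le F$. One of these $F+1$ trees therefore has its leaves all in $\mathcal A$ or all outside $\mathcal A$. Let $r\in\mathcal L$ be its root. Its $F+1$ leaves belong to $\mathcal D_r(\mathcal L)$. The first case contradicts the locality of $\mathcal A$ at $r$, and the second contradicts that $\mathcal L$ is $F$-shielded. Hence $Z$ satisfies every rule. ∎

**Lemma 5.** If $\Phi$ has a $1$-model, then $\mathcal G(\Phi)$ has a set that is $f$-shielded with respect to $\emptyset$ and disjoint from $\mathcal W_\top$.

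**Proof.** Let $Z$ be a $1$-model. Form a set $\mathcal C$ from the blocks $\mathcal W_a$ with $a\in Z$. For each rule $(a;b,c)$ with $a\in Z$, also include its inner nodes of odd height if $b\in Z$, and those of even height otherwise. In the latter case $c\in Z$.

Put $\mathcal L=\mathcal V\setminus\mathcal C$, and call the blocks in $\mathcal L$ *retained*. The block $\mathcal W_\bot$ is retained, and all spacers lie in $\mathcal L$. The choice of $\mathcal C$ and the group constraints give the following property:

(∗) Each node of a retained block is the end of at most one long edge whose tail lies in $\mathcal C$.

Indeed, inner nodes in $\mathcal C$ have long edges only to blocks in $\mathcal C$, and each group has at most one variable in $Z$.

Consider a path $Q$ of at most $l$ hops that starts in $\mathcal C$ and otherwise lies in $\mathcal L$. We claim that if $Q$ meets a retained block, then $Q$ is a long edge. Let $v$ be the first node of $Q$ in a retained block. The in-neighbors of $v$ lie in its own block or in $\mathcal W_\bot$, or are spacers. So the node before $v$ on $Q$ is a spacer. The only in-neighbor of a spacer outside $\mathcal W_\bot$ is its predecessor on its long edge. Tracing backward, we find that $Q$ contains this entire long edge, and hence equals it.

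We now show that $|\mathcal D_i(\mathcal L)|\le f$ for each $i\in\mathcal L$.

*Case 1: $i$ lies in a retained block.* The claim and (∗) give $|\mathcal D_i(\mathcal L)|\le1$.

*Case 2: $i$ is an inner node of a rule $(a;b,c)$.* By the claim, a path $Q$ ending at $i$ avoids all retained blocks. If $a\notin Z$, the tree of $i$ lies in $\mathcal L$ and can be entered only through the retained blocks $\mathcal W_a$ and $\mathcal W_\bot$. Then $\mathcal D_i(\mathcal L)=\emptyset$. If $a\in Z$, all children of $i$ lie in $\mathcal C$, and $\mathcal D_i(\mathcal L)$ consists of these $f$ children.

*Case 3: $i$ is a spacer on a long edge with tail $u$.* A path $Q$ ending at $i$ avoids $\mathcal W_\bot$, so it passes through $u$. If $u\in\mathcal C$, then $\mathcal D_i(\mathcal L)\subseteq\{u\}$. Otherwise $\mathcal D_i(\mathcal L)\subseteq\mathcal D_u(\mathcal L)$, and Case 1 or 2 applies to $u$. ∎

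### 5.2 Limited Relay Range

We need a version of Lemma 3 for a single iteration.

**Lemma 6.** Run an $f$-safe iterative algorithm of range at most $R$ on $\mathcal G$ without Byzantine nodes. Fix a node $i$ and an iteration. Let $\mathcal G'$ be a graph on $\mathcal V$, and let $\mathcal B\not\ni i$ be $f$-local in $\mathcal G'$. Suppose that every node with a path of at most $R$ hops to $i$ in $\mathcal G-\mathcal B$, including $i$, starts the iteration with state $0$ and has the same in-neighbors in $\mathcal G$ and $\mathcal G'$. Then $i$ ends the iteration with state $0$.

**Proof.** We may take $R$ to be the range itself. Run the algorithm on $\mathcal G'$ with Byzantine set $\mathcal B$ and all normal initial states $0$. By safety, the normal states in this execution are always $0$. During the chosen iteration, let the nodes of $\mathcal B$ repeat their broadcasts from the execution on $\mathcal G$.

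By induction on $s=0,\dots,R$, after $s$ steps of the iteration, every node within $R-s$ hops of $i$ in $\mathcal G-\mathcal B$ has the same memory in both executions. Taking $s=R$ proves the lemma. ∎

The following theorem and Theorem 4 are the main results of this paper.

**Theorem 3.** Let $f,l\ge2$. There is a constant $\gamma=\gamma(f,l)$ such that, for every $R\ge1$, some graph $\mathcal G$ with at most $\gamma R$ nodes has both of the following properties.

(a) $f^*(\mathcal G)\ge f^l-1$.

(b) Under Assumption 1, no $f$-safe iterative algorithm of range at most $R$ achieves consensus on $\mathcal G$. The failure occurs without Byzantine nodes.

**Proof.** Let $\Phi$ have the variables $\top,\bot,b_1,\dots,b_R,c_1,\dots,c_R$ and no groups. With $b_{R+1}=c_{R+1}=\bot$, its rules are
$$\rho=(\top;b_1,c_1),\qquad (b_j;b_{j+1},b_{j+1}),\qquad (c_j;c_{j+1},c_{j+1})\qquad(1\le j\le R).$$
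Put $\mathcal G=\mathcal G(\Phi)$. Each variable and each rule contributes a number of nodes bounded in terms of $f$ and $l$, so $n\le\gamma R$. Any set that contains $\top$ and satisfies the rules also contains $\bot$. Hence $\Phi$ has no model, and Lemma 4 gives (a).

For (b), start with state $1$ on $\mathcal W_\top$ and state $0$ elsewhere. No edge enters $\mathcal W_\top$ from outside. Its nodes therefore behave as in the execution where all initial states are $1$, and keep state $1$. We show by induction on the iterations that every other node keeps state $0$.

Define the *$b$-branch* to consist of the odd-height inner nodes of $\rho$, the blocks $\mathcal W_{b_1},\dots,\mathcal W_{b_R}$, and the inner nodes and spacers of the rules $(b_j;b_{j+1},b_{j+1})$. Define the *$c$-branch* in the same way, using the even-height inner nodes of $\rho$. The two branches are disjoint.

Let $i\notin\mathcal W_\top$ lie outside the $b$-branch. Let $\mathcal C$ consist of $\mathcal W_\top$ and the odd-height inner nodes of $\rho$, so that $i\notin\mathcal C$. Delete the last hop of every long edge that ends in $\mathcal W_{b_1}$. No long edge now leads from $\mathcal C$ to a block, so (∗) holds. The claim and the three cases in the proof of Lemma 5 apply unchanged with $Z=\{\top\}$. They show that $\mathcal V\setminus\mathcal C$ is $f$-shielded with respect to $\emptyset$ in the modified graph.

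Next delete all edges whose heads lie in $\mathcal C$, and call the result $\mathcal G'$. Then $\mathcal C$ is $f$-local in $\mathcal G'$. Only the nodes of $\mathcal C\cup\mathcal W_{b_1}$ have different in-neighbors in $\mathcal G$ and $\mathcal G'$.

A path of $\mathcal G$ starting in $\mathcal W_{b_1}$ can leave the $b$-branch only by entering $\mathcal W_\bot$, after traversing $R$ long edges. So no node of $\mathcal W_{b_1}$ is within $R$ hops of $i$. All nodes outside $\mathcal C$ have state $0$ by the induction hypothesis. Lemma 6 with $\mathcal B=\mathcal C$ shows that $i$ keeps state $0$.

If $i$ lies in the $b$-branch, it lies outside the $c$-branch. The same argument then applies with $c$ in place of $b$ and even heights in place of odd ones. ∎

For $R\ge l$, the theorem applies to MW-MSR. By Proposition 2, these graphs are not $(f+1)$-strictly robust with $l$ hops. Hence $f^l$ is also the best constant in Proposition 1 and Theorem 2.

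With a range below $l$, no threshold exists at all.

**Proposition 3.** Let $l\ge2$ and $f,F\ge1$. There is a graph with $f^*\ge F$ on which, under Assumption 1, no $f$-safe iterative algorithm of range less than $l$ achieves consensus.

**Proof.** Take complete directed graphs $\mathcal W$ and $\mathcal K$ with $4F+1$ nodes each. Add a long edge from each node of $\mathcal W$ to each node of $\mathcal K$, and an edge from each node of $\mathcal K$ to each spacer.

By Lemma 1(a), an $F$-shielded set disjoint from $\mathcal W$ would contain a node of $\mathcal K$. The $4F+1$ long edges ending at that node contradict the same lemma. So $f^*\ge F$ by Lemma 1(b).

Start with state $1$ on $\mathcal W$ and $0$ elsewhere, without Byzantine nodes. As before, the nodes of $\mathcal W$ keep state $1$. For the other nodes, apply Lemma 6 inductively with $\mathcal G'=\mathcal G$. Take $\mathcal B=\emptyset$ if $i\in\mathcal K$, and $\mathcal B=\{u\}$ if $i$ is a spacer on a long edge with tail $u$. Every path from $\mathcal W$ to $i$ that avoids $\mathcal B$ meets $\mathcal K$, and so has at least $l$ hops. Hence $i$ keeps state $0$. ∎

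### 5.3 Limited Computation

An algorithm with memory can overcome a range restriction by collecting information over time. We now show that efficient algorithms nevertheless meet the same threshold. Here an algorithm is a single Turing machine run by every node, and states are rational numbers written in binary.

**Definition 6.** An algorithm makes *polynomial-time progress* on a class of graphs if there is a polynomial $p$ with the following property. In every synchronous execution on a graph of the class, with no Byzantine nodes and initial states in $\{0,1\}$, there is a time $k\le p(n)$ at which
$$\max_i x_i[k]-\min_i x_i[k]<1,$$
and each node has used at most $p(n)$ bit operations by then.

This is weaker than reaching approximate agreement in polynomial time, since the decrease may be arbitrarily small.

We use the hardness of Label Cover, which follows from the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) and parallel repetition (Raz, 1998). An instance is a bipartite graph $(U,V,E)$ with a map $\pi_e:\{1,\dots,s\}\to\{1,\dots,s\}$ for each edge. A labeling $\lambda:U\cup V\to\{1,\dots,s\}$ *satisfies* $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$.

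> For every $\delta>0$ there is an $s$ for which it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies at most a fraction $\delta$ of the edges.

**Theorem 4.** Fix $f,l\ge2$, and let Assumption 1 hold.

(a) MW-MSR with parameter $f$ makes polynomial-time progress on the graphs with $f^*\ge f^l$.

(b) Unless P = NP, no $f$-safe algorithm makes polynomial-time progress on the graphs with $f^*\ge f^l-1$.

**Proof.** (a) By Propositions 1 and 2 with $\tau=l$, the disagreement is below $1$ after $2n+1$ iterations. A node holds at most $n^l$ messages, and it can test for a cover by trying $O(n^f)$ sets. Each iteration multiplies a common denominator of the states by at most $n^{ln}$. Thus all numbers have polynomial length.

(b) Take $\delta=1/(2F+1)$. From a Label Cover instance, build a system $\Phi$ as follows.

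- For each vertex $v\in U\cup V$, introduce variables $(v,1),\dots,(v,s)$. They form one group.
- For each $u\in U$, introduce variables $z_{u,1},\dots,z_{u,s-1}$, and put $z_{u,0}=\top$ and $z_{u,s}=\bot$. Add the rules $(z_{u,\sigma-1};(u,\sigma),z_{u,\sigma})$ for $1\le\sigma\le s$.
- For each edge $e=(u,v)$ and each $\sigma$, add the rule $((u,\sigma);(v,\pi_e(\sigma)),(v,\pi_e(\sigma)))$.

If $\lambda$ satisfies every edge, then
$$\{\top\}\cup\{(v,\lambda(v)):v\in U\cup V\}\cup\{z_{u,\sigma}:u\in U,\ \sigma<\lambda(u)\}$$
is a $1$-model.

Conversely, let $Z$ be a $2F$-model. For each $u\in U$, there is a $\sigma$ with $z_{u,\sigma-1}\in Z$ and $z_{u,\sigma}\notin Z$. Then $(u,\sigma)\in Z$, and we put $\lambda(u)=\sigma$. For each $v\in V$, the list $\{\sigma:(v,\sigma)\in Z\}$ has at most $2F$ elements. It contains $\pi_e(\lambda(u))$ for every edge $e=(u,v)$. Choose $\lambda(v)$ uniformly from this list, or arbitrarily if the list is empty. Each edge is satisfied with probability at least $1/(2F)>\delta$. So if every labeling satisfies at most a fraction $\delta$ of the edges, $\Phi$ has no $2F$-model.

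Now suppose that an algorithm as in (b) exists, with polynomial $p$. Simulate it on $\mathcal G(\Phi)$ without Byzantine nodes, with state $1$ on $\mathcal W_\top$ and $0$ elsewhere. Stop after $p(n)$ steps, or earlier if a node exceeds $p(n)$ operations. The simulation takes polynomial time.

If all edges can be satisfied, Lemmas 5 and 3 show that some nodes keep state $0$ and others keep state $1$ forever. If at most a fraction $\delta$ can be satisfied, Lemma 4 gives $f^*\ge f^l-1$, so the disagreement falls below $1$ during the simulation. The simulation distinguishes the two cases, and hence P = NP. ∎

## 6 Illustrative Examples

### 6.1 A Network Where Three Faults Can Be Tolerated but MW-MSR Cannot Tolerate Two

For $l=2$, a simplified construction gives an example with 107 nodes. Take complete directed graphs $\mathcal W$ with 40 nodes and $\mathcal K$ with 7 nodes. Add ten binary trees of depth two, directed toward their roots, whose leaves partition $\mathcal W$. For each of their 30 inner nodes $v$, add a node $v'$, the edge $(v,v')$, and edges from $v'$ to all of $\mathcal K$. Finally, add edges from all of $\mathcal K$ to all nodes $v$ and $v'$.

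Suppose that a set is $3$-shielded with respect to a $3$-local set and is disjoint from $\mathcal W$. By Lemma 1(a), it contains a node of $\mathcal K$, and hence omits at most six inner nodes. It therefore contains all inner nodes of four trees. As in Lemma 4, one of their roots sees four Byzantine leaves or four normal leaves, which is impossible. By Lemma 1(b), $f^*\ge3$, so Algorithm 2 tolerates three local faults.

Now run MW-MSR with $f=2$ and no Byzantine nodes, with state $1$ on $\mathcal W$ and $0$ elsewhere. At an inner node, the messages of value $1$ are covered by its two children. At $v'$, they are covered by $v$. None reaches $\mathcal K$, which is three hops from $\mathcal W$. The nodes of $\mathcal W$ receive only the value $1$. No state ever changes.

### 6.2 The Role of Topology Knowledge

Theorem 2 does not extend to competing algorithms that are given their $l$-hop neighborhoods in advance. Let $l\ge2$ and let $F\ge1$ be arbitrary. Take the graph of Proposition 3 with long edges of $l+1$ hops, and add a hub $h$ with edges to and from all other nodes.

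With respect to $\mathcal A=\{h\}$, both $\mathcal W$ and $\mathcal V\setminus(\mathcal W\cup\{h\})$ are $1$-shielded for $l$ hops. Thus $f^*=0$, and MW-MSR cannot tolerate one fault. On the other hand, the proof of Proposition 3 shows that the graph is $(F+1)$-tree-robust with $l+1$ hops.

Suppose that each node is told $\mathcal N_i^{l-}$. A normal node that finds $\mathcal N_i^{l-}=\mathcal V\setminus\{i\}$ knows that an $F$-local Byzantine set has at most $F$ nodes in total. It can then safely run Algorithm 2 with parameter $F$ and with $l+1$ in place of $l$. In the present graph every node does so, and $F$ faults are tolerated. Trusted knowledge of the neighborhoods can therefore raise the resilience from zero to any prescribed level.

## 7 Conclusion

We have determined when deterministic safe algorithms without topology knowledge can reach consensus under the $l$-hop $f$-local Byzantine model. The exact condition is tree robustness, which coincides with strict robustness when $f=1$ or $l=1$. In general, MW-MSR tolerates $f$ faults whenever any such algorithm tolerates $f^l$. For fixed $f,l\ge2$, this threshold is sharp. It cannot be improved by iterative algorithms with range up to a small constant fraction of $n$, or, unless P = NP, by algorithms that make polynomial-time progress. Our lower bounds use directed graphs. The corresponding thresholds for undirected networks, and for nodes with partial knowledge of the topology, remain open.
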